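# Exact Performance Bounds for Approximate Dynamic Programming Schemes: a Linear System without Averaging, Undecidability with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error propagation in discounted Markov Decision Processes (MDPs) for all *schemes*: fixed finite programs made of approximate greedy steps, Bellman backups and evaluations of stationary or periodic policies. Errors are bounded in max norm, and an adversary chooses the MDP, the errors and the tie-breaking. We show that the worst-case loss of a scheme with $N$ backups is given exactly by an explicit linear system with fewer than $N^2$ unknowns. It is attained on a deterministic MDP with $N$ states and two actions. For a time-invariant iteration started at the optimum, the limiting worst-case loss is a computable rational function of the discount factor below a threshold $\gamma_c\ge 1/2$, and is infinite beyond it. Side conditions such as bounded rewards are handled exactly by a linear program of polynomial size. If schemes may also form convex combinations, the worst-case loss is still a limit of linear programs, but whether a given bound holds becomes undecidable.

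## 1 Introduction

Let $\langle X,A,P,r,\gamma\rangle$ be an MDP with a measurable state space, a finite action set, bounded rewards and a discount factor $0<\gamma<1$. A policy is a measurable map $\pi:X\to A$. It has a reward $r_\pi$, a kernel $P_\pi$ and a Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point is its value $v_\pi$. The optimal value $v_*$ is the fixed point of $Tv=\max_\pi T_\pi v$, and $\pi_*$ denotes an optimal policy. We call $\pi$ *$\delta$-greedy* for $v$ if $T_\pi v\ge Tv-\delta$, and *greedy* if $\delta=0$.

Functions are bounded and measurable, inequalities between them are pointwise, and $\sup f$ is taken over states. We will often use
$$\sup(T_\pi u-T_\pi v)\le\gamma\sup(u-v).\tag{1}$$

Approximate dynamic programming applies these operators with errors, and its analysis asks how much the returned policy can lose. A representative algorithm is the non-stationary Modified Policy Iteration (MPI) of Lesner and Scherrer (2013), with parameters $m\ge0$ and $\ell\ge1$:
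$$\pi_k\text{ is greedy for }v_{k-1},\qquad v_k=(S_k)^mT_{\pi_k}v_{k-1}+e_k,\qquad S_k=T_{\pi_k}T_{\pi_{k-1}}\cdots T_{\pi_{k-\ell+1}}.$$
It returns the policy that cycles through $\pi_k,\dots,\pi_{k-\ell+1}$, whose value $z_k$ is the fixed point of $S_k$. We set $\pi_j=\pi_1$ for $j\le0$, as the proof of their Lemma 5 does.

**Theorem 1** (Lesner and Scherrer, 2013). *If $\|e_j\|_\infty\le\epsilon$ for all $j$, then*
$$\|v_*-z_k\|_\infty\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^\ell)}\epsilon+\frac{2\gamma^k}{1-\gamma}\|v_*-v_0\|_\infty .$$
*For all $m$ and $\ell$, equality holds on some MDP with $v_0=v_*$.*

Bounds of this kind exist for value and policy iteration (Singh and Yee, 1994; Bertsekas and Tsitsiklis, 1996) and for many variants (Scherrer and Lesner, 2012; Scherrer, 2014; Scherrer et al., 2015). Each upper bound rests on a decomposition designed for one family of algorithms. Each tightness result, when there is one, rests on a hand-built MDP, whose verification is the longest part of the proof of Theorem 1. When the algorithm changes, both tasks start again. If the new bound is poor, one does not know whether the algorithm or the analysis is responsible.

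We carry out both tasks once, for every fixed way of composing greedy steps, backups and evaluations. We then show that no such exact method can exist once averaging is added to these operations.

## 2 Main Results

We write an algorithm with one line per operation.

**Definition 1.** A *scheme* consists of a set $\mathcal V$ of $N$ function names, a finite ordered set $\mathcal P$ of policy names, and one line for each name:
$$u=T_{\pi[u]}\,u^++e_u,\quad\|e_u\|_\infty\le\epsilon_u\qquad(u\in\mathcal V),\tag{2}$$
$$\pi\text{ is }\delta_\pi\text{-greedy for }g(\pi)\qquad(\pi\in\mathcal P).\tag{3}$$
Here $\pi[u]\in\mathcal P$ and $u^+,g(\pi)\in\mathcal V$. The *tolerances* $\epsilon_u,\delta_\pi$ are nonnegative, and a line with tolerance $0$ is *exact*. The *chain* of $u$ is $u,u^+,u^{++},\dots$. We require the following.

1. The scheme contains the exact lines "$v_*=T_{\pi_*}v_*$" and "$\pi_*$ is greedy for $v_*$", and $\pi_*$ is the first policy name.
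2. For $\pi\ne\pi_*$, the lines on the chain of $g(\pi)$ use only policies that precede $\pi$.
3. One name $z$ is the *output*, and all lines on its chain are exact.

A *run* is an MDP together with functions and policies that satisfy all the lines. The *worst-case loss* $W$ is the supremum of $\|v_*-z\|_\infty$ over all runs.

Condition 1 forces $v_*$ to be the optimal value. Condition 2 says that a policy is not used before it is computed. By condition 3, $z$ is the value of the policy that plays $\pi[z],\pi[z^+],\dots$ in turn, so $z\le v_*$. As in Theorem 1, ties may be broken adversarially, and no common bound is placed on the rewards of different runs.

An initial guess with $\|v_0-v_*\|_\infty\le\Delta$ is the line $v_0=T_{\pi_*}v_*+e$ with tolerance $\Delta$. A multi-step backup is a succession of lines, and the evaluation of a periodic policy is a cycle of lines. Schemes therefore include the max-norm forms of value iteration, policy iteration, MPI, their non-stationary versions, Policy Search by Dynamic Programming (Bagnell et al., 2003), and multi-step lookahead methods.

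Write $\hat v=g(\pi[v])$ for the function from which the policy in the line of $v$ was computed. Consider the linear system given by $D(u,u)=0$ and, for $u\ne v$,
$$D(u,v)=\epsilon_u+\epsilon_v+\begin{cases}\gamma D(u^+,v^+)&\text{if }\pi[u]=\pi[v],\\[2pt] \delta_{\pi[v]}+\gamma D(u^+,\hat v)+\gamma D(\hat v,v^+)&\text{otherwise.}\end{cases}\tag{4}$$
The two cases compare names, so the system depends only on $\gamma$ and the text of the scheme. Our main result, proved in Section 4, is that it describes the worst case exactly.

**Theorem 2.** *For every scheme, system (4) has a unique solution $D$. In every run, $\sup(u-v)\le D(u,v)$ for all $u,v\in\mathcal V$. There is a run on a deterministic MDP with $N$ states and two actions in which all these inequalities are equalities. In particular,*
$$W=D(v_*,z).$$

Thus $W$ is always linear in the tolerances and rational in $\gamma$. The states of the extremal MDP are the function names themselves. In state $y\in\mathcal V$ the two actions are:

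| action | next state | reward |
|---|---|---|
| follow | $y^+$ | $\epsilon_y$ |
| leave | $\hat y$ | $\epsilon_y+\delta_{\pi[y]}+\gamma D(\hat y,y^+)$ |

The policy $\pi[y]$ follows in state $y$, and every other policy leaves. The function named $u$ takes the value $D(u,y)$ in state $y$.

### Iterative schemes

Most algorithms repeat a fixed loop. An *iterative scheme* has $n$ function types and finitely many policy types, with one name of each type for each index $k\in\mathbb Z$. Tolerances depend only on types. The maps $u\mapsto u^+$, $u\mapsto\pi[u]$ and $\pi\mapsto g(\pi)$ commute with shifts of the index, and each lowers the index by between $0$ and $L$, where $L\ge1$.

We *start it at the optimum* by replacing all names of index at most $0$ with $v_*$ or $\pi_*$. We assume that stopping at any index $k$ gives a scheme, whose output is the name of index $k$ of a fixed type. Let $W_k$ be its worst-case loss.

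**Theorem 3.** *For every iterative scheme started at the optimum, one can construct a nonnegative integer matrix $M$ of order $O(Ln^4)$, with row sums at most $2$, and a vector $c\ge0$, neither depending on $\gamma$, such that*
$$\lim_{k\to\infty}W_k=\sup_kW_k=\sum_{t\ge0}\gamma^t(M^tc)_1\in[0,\infty].$$
*Hence there is $\gamma_c\in[1/2,1]$ such that this limit is a rational function of $\gamma$ on $(0,\gamma_c)$ and is infinite on $[\gamma_c,1)$.*

Section 8 gives a natural lookahead algorithm with $\gamma_c\approx0.641$.

### Side conditions

One may know more about a run than its lines. A *specification* has a finite set of function names, including a name $o$ for the zero function, a nonempty finite set $\mathcal P$ of policy names, and finitely many constraints of the forms
$$u=T_\pi v\qquad\text{and}\qquad u\le v+\kappa\quad(\kappa\in\mathbb R).$$
No ordering is required. A *realization* is an MDP with functions and policies that satisfy the constraints. It is *standard* if the MDP is finite, its action set is $\mathcal P$, and each policy $\pi$ plays action $\pi$ everywhere.

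**Theorem 4.** *For a real matrix $d$ indexed by the function names of a specification, the following are equivalent.*

1. *Some realization has $d(u,v)=\sup(u-v)$ for all $u,v$.*
2. *Some standard realization has this property.*
3. *The matrix $d$ has zero diagonal and satisfies*
$$\begin{aligned}d(u,w)&\le d(u,v)+d(v,w)&&\text{for all }u,v,w,\\ d(u,v)&\le\kappa&&\text{for each constraint }u\le v+\kappa,\\ d(u,u')&\le\gamma d(v,v')&&\text{for all constraints }u=T_\pi v,\ u'=T_\pi v'\text{ with the same }\pi.\end{aligned}$$

To apply this to a scheme, add a name for each $T_\pi v$. Replace every condition that ranges over all actions, such as (3), by its instances for the policies in $\mathcal P$. This relaxes the condition in general, but is equivalent to it in a standard realization. So the exact worst-case loss is the maximum of $d(v_*,z)$ under the inequalities of item 3, a linear program of polynomial size.

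This covers reward bounds $|T_\pi o|\le R$, a monotone start $v_0\le T_{\pi_1}v_0$, and observed residuals $|v_k-v_{k-1}|\le\eta$. It also covers approximate action-value functions $Q$, with one name for each $Q(\cdot,\pi(\cdot))$.

### Averaging

In an *averaged scheme*, a function name may instead have an exact line $u=\sum_i\lambda_iu_i$ with convex weights. No cycle may consist only of such lines. In Definition 1, "the chain of $u$" now means all the lines on which $u$ depends.

This class includes $\lambda$ policy iteration, anchored value iteration (Lee and Ryu, 2023), and conservative policy iteration with fixed steps (Kakade and Langford, 2002).

In the spirit of Denardo (1967), an *abstract model* replaces the affine operator of each action by any monotone operator satisfying $T_a(v+\kappa)=T_av+\gamma\kappa$ for constants $\kappa$. Inequality (1) still holds in such a model.

**Theorem 5.** *Let $W$ be the worst-case loss of an averaged scheme over MDPs.*

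*(a) The worst-case loss over abstract models, which bounds $W$ from above, is the value of a linear program of polynomial size.*

*(b) $W$ is the nonincreasing limit of the values of an explicit sequence of finite linear programs. It is attained on a countable deterministic MDP.*

*(c) Fix any rational $\gamma\in(0,1)$. No algorithm decides, given an averaged scheme with rational data and a rational $\kappa$, whether $W\le\kappa$. Computing $W$ is \#P-hard even when the only cycle is the line of $v_*$.*

## 3 Discussion

System (4) encodes one proof strategy. To compare two functions, cancel their first policies if these agree, and otherwise pass through $\hat v$, where greediness is available. The ingredients are the familiar ones of error propagation. Theorem 2 says that this particular use of them is always optimal. It also says that stochastic transitions, more actions and more states give the adversary nothing. Neither does nonlinearity, since the upper bound uses only (1). With averaging, parts (a) and (c) of Theorem 5 show that the linearity of $T_\pi$ does matter.

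The system also shows why the order of the policies matters. When two chains share their policies, (4) stays in its first case, which has a single recursive term. Playing recent policies in reverse order arranges this for long stretches. The second case has two recursive terms, and repeated branching can produce higher powers of $1/(1-\gamma)$ or divergence.

Regression controls errors in a weighted norm $\|f\|_{p,\mu}=(\int|f|^pd\mu)^{1/p}$ rather than in max norm (Munos, 2007). The same number $W$ governs this setting.

**Corollary 1.** *Take a scheme without averaging in which all $\delta_\pi=0$. Let $1\le p<\infty$ and $1/p+1/q=1$, and let $\rho,\mu$ be distributions such that*
$$\left\|\frac{d(\rho P_{\pi_1}\cdots P_{\pi_t})}{d\mu}\right\|_{q,\mu}\le C\quad\text{for all }t\ge0\text{ and all policies }\pi_1,\dots,\pi_t.$$
*Suppose that the inexact lines satisfy only $\|e_u\|_{p,\mu}\le\epsilon_u$. Then $\rho(v_*-z)\le2^{-1/p}\,CW$. If $C^p\ge N$, some instance satisfying these assumptions has $\rho(v_*-z)=CW/2$.*

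For $C^p\ge N$, the worst case of every such scheme is therefore known exactly for $p=1$, and within a factor $\sqrt2$ for $p=2$. The corollary gives no lower bound for small $C$. For fitted Q-iteration, Xi and Xie (2026) show by a different construction that sampling noise alone can force the known dependence on the horizon.

Computing exact worst cases through interpolation conditions is the idea of performance estimation in convex optimization (Drori and Teboulle, 2014; Taylor et al., 2017). Theorem 4 supplies such conditions for Bellman operators. The closest technique we know is that of Bravo and Cominetti (2018) and Bravo et al. (2022). They bound averaged iterations of one nonexpansive map by a recursively defined metric, and build a tight map from that metric. Their setting has no policies or greedy steps, and Theorem 5(a) is in its spirit.

Representing names by distance functions is the classical Fréchet embedding, and related completeness arguments appear in Mardare et al. (2016). We also use the extension formula of McShane (1934), the invariant-set iteration of Bertsekas (1972), and the idea of Kiefer (2018) of detecting a word of a probabilistic automaton through an $\ell_1$ distance.

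Our schemes are fixed in advance. Data-dependent parameters, softmax steps (Vieillard et al., 2020) and statewise tests (Weisz et al., 2022) lie outside Definition 1. The MDP that attains $W_k$ may depend on $k$. Finally, Theorem 5(c) excludes a general exact method, not the exact analysis of a particular averaged algorithm.

Sections 4 to 7 contain the proofs, and Section 8 works out three examples.

## 4 Proof of Theorem 2

For a matrix $d$ with zero diagonal, define
$$K_d(u,v)=\begin{cases}\gamma d(u^+,v^+)&\text{if }\pi[u]=\pi[v],\\ \delta_{\pi[v]}+\gamma d(u^+,\hat v)+\gamma d(\hat v,v^+)&\text{otherwise,}\end{cases}$$
$$(Fd)(u,v)=(\epsilon_u+\epsilon_v)\mathbf 1_{u\ne v}+K_d(u,v).$$
The matrix $Fd$ has zero diagonal, and (4) reads $D=FD$. We show that $D$ dominates all subsolutions and satisfies the triangle inequality. The first fact gives the upper bound. The second makes the policies of the extremal MDP greedy.

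**Lemma 1** (comparison). *System (4) has a unique solution $D$, which is the increasing limit of $F^t0$. If $d$ has zero diagonal and $d\le Fd$, then $d\le D$.*

*Proof.* On off-diagonal entries, write $Fd=c+\gamma Md$ with $c\ge0$ and $M\ge0$. Number the policies in order, starting with $0$ for $\pi_*$. Give $v_*$ rank $0$. Give any other name the rank one plus the largest policy number on its chain.

The rank of $v^+$ is at most that of $v$. For $v\ne v_*$, the rank of $\hat v$ is strictly smaller than that of $v$. Indeed, if $\pi[v]=\pi_*$ then $\hat v=v_*$, and otherwise condition 2 applies. For $v=v_*$, the entry $d(\hat v,v^+)$ is diagonal and vanishes.

Group the pairs $(u,v)$ by the rank of $v$. Then $M$ is block triangular, and its diagonal blocks have row sums at most $1$. So $\gamma M$ has spectral radius at most $\gamma$, and $F^td$ converges to a unique fixed point for every $d$. Both claims now follow from the monotonicity of $F$. ∎

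**Lemma 2** (triangle inequality). *Suppose $d$ has zero diagonal and $d(u,w)\le d(u,v)+d(v,w)$ for all $u,v,w$. Then*
$$K_d(u,v)\ge\gamma d(u^+,v^+),\tag{5}$$
*and $Fd$ satisfies the triangle inequality. Consequently, so do every $F^t0$ and $D$.*

*Proof.* Inequality (5) is the triangle inequality through $\hat v$. The term $(\epsilon_u+\epsilon_v)\mathbf 1_{u\ne v}$ satisfies the triangle inequality, so it remains to treat $K=K_d$. There are three cases.

- If $\pi[u]=\pi[w]$, then by (5),
$$K(u,w)\le\gamma d(u^+,v^+)+\gamma d(v^+,w^+)\le K(u,v)+K(v,w).$$
- If $\pi[u]\ne\pi[w]$ and $\pi[v]\ne\pi[w]$, then
$$K(u,w)-K(v,w)=\gamma d(u^+,\hat w)-\gamma d(v^+,\hat w)\le\gamma d(u^+,v^+)\le K(u,v).$$
- If $\pi[u]\ne\pi[w]=\pi[v]$, then $\hat v=\hat w$ and
$$K(u,w)-K(u,v)=\gamma d(\hat v,w^+)-\gamma d(\hat v,v^+)\le\gamma d(v^+,w^+)=K(v,w).$$ ∎

**Upper bound.** Fix a run and let $d(u,v)=\sup(u-v)$. If $\pi[u]=\pi[v]=\pi$, then
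$$u-v=e_u-e_v+(T_\pi u^+-T_\pi v^+).\tag{6}$$
Otherwise, $T_{\pi[u]}\hat v\le T_{\pi[v]}\hat v+\delta_{\pi[v]}$ gives
$$u-v\le e_u-e_v+\delta_{\pi[v]}+(T_{\pi[u]}u^+-T_{\pi[u]}\hat v)+(T_{\pi[v]}\hat v-T_{\pi[v]}v^+).\tag{7}$$
By (1), $d\le Fd$. Lemma 1 gives $d\le D$.

**Attainment.** Take the MDP, the policies and the functions $u(y)=D(u,y)$ described after Theorem 2.

We first check (2). In state $y$, the policy $\pi[u]$ follows exactly when $\pi[u]=\pi[y]$. In both cases,
$$(T_{\pi[u]}u^+)(y)=\epsilon_y+K_D(u,y).$$
This equals $D(u,y)-\epsilon_u$ if $y\ne u$, and $\epsilon_u$ if $y=u$. So (2) holds with
$$e_u(y)=\epsilon_u-2\epsilon_u\mathbf 1_{y=u}.\tag{8}$$

We next check (3). Fix $\pi$ and put $g=g(\pi)$. In state $y$, the one-step value for $g$ of leaving, minus that of following, is
$$\delta_{\pi[y]}+\gamma\big(D(g,\hat y)+D(\hat y,y^+)-D(g,y^+)\big).$$
By Lemma 2 this is nonnegative, so leaving is always greedy. If $\pi$ follows in $y$, then $\pi=\pi[y]$ and $g=\hat y$, and the difference is exactly $\delta_\pi$. So (3) holds.

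We have therefore built a run. In state $v$, the function $u-v$ equals $D(u,v)-D(v,v)=D(u,v)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** One may subtract a constant $\kappa_u$ from the error of each inexact line. This subtracts the constant $\kappa_u+\gamma\kappa_{u^+}+\cdots$ from each function $u$, where $\kappa$ is zero on exact lines. It changes neither the greedy steps, nor $v_*$, nor $z$.

Let $\mathcal R$ be the set of distributions $\rho P_{\pi_1}\cdots P_{\pi_t}$. Two densities $f,f'$ from $\mathcal R$ satisfy $|f-f'|\le\max(f,f')$, so $\|f-f'\|_{q,\mu}\le2^{1/q}C$. By Hölder's inequality, the numbers $\nu e_u$ for $\nu\in\mathcal R$ lie in an interval of length $2^{1/q}C\epsilon_u$. After subtracting its midpoint, $|\nu e_u|\le2^{-1/p}C\epsilon_u$.

Put $d(u,v)=\sup_{\nu\in\mathcal R}\nu(u-v)$. Since $\mathcal R$ is stable under every $P_\pi$, relations (6) and (7) give $d\le Fd$ with all tolerances multiplied by $2^{-1/p}C$. Lemma 1 gives the upper bound.

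For the lower bound, build the extremal MDP for the tolerances $C\epsilon_u/2$. Its loss in state $z$ is $CW/2$. By (8), subtracting constants turns each error into $-C\epsilon_u\mathbf 1_{y=u}$.

Let $\mu$ give mass $C^{-p}$ to each of the $N$ states, and the remaining mass to an isolated absorbing state with zero rewards and errors. Then $\|e_u\|_{p,\mu}=\epsilon_u$. Let $\rho$ be the point mass at $z$. Every distribution in $\mathcal R$ is a point mass on one of the $N$ states, and its density has $L_q(\mu)$ norm $C$. ∎

## 5 Proof of Theorem 3

### 5.1 Passing to the limit

Consider the two-sided system, with names of all indices in $\mathbb Z$ together with $v_*$ and $\pi_*$. Let $\bar F$ be its operator, $\bar D_t=\bar F^t0$, and $\bar D=\lim_t\bar D_t$. The matrix $\bar D$ is the least solution of (4) with values in $[0,\infty]$, and it is invariant under shifts. The proof of Lemma 2 applies to each $\bar D_t$.

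Let $\phi$ replace names of index at most $0$ by $v_*$ or $\pi_*$, and let $D_t=F^t0$ for the scheme started at the optimum. The map $\phi$ commutes with the three maps that define the lines, and does not increase tolerances. We claim that
$$D_t(\phi u,\phi v)\le\bar D_t(u,v).$$
This follows by induction on $t$. If $\pi[\phi u]\ne\pi[\phi v]$, both sides use the second case of (4). Otherwise the left side uses the first case, and we apply (5) to the right side.

Each step of the recursion lowers indices by at most $2L$. So equality holds when each of $u,v$ either is $v_*$ or has index greater than $2Lt$. Writing $z_k$ for the output of index $k$, we get
$$W_k\le\bar D(v_*,z_0)\ \text{ for all }k,\qquad W_k\ge\bar D_t(v_*,z_0)\ \text{ for }k>2Lt.$$
Hence $\lim_kW_k=\sup_kW_k=\bar D(v_*,z_0)$.

### 5.2 Reduction to a finite matrix

Give the pair $(u,v)$ the cost
$$(\epsilon_u+\epsilon_v)\mathbf 1_{u\ne v}+\delta_{\pi[v]}\mathbf 1_{\pi[u]\ne\pi[v]}.$$
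If $\pi[u]=\pi[v]$, give it the single child $(u^+,v^+)$. Otherwise give it the left child $\lambda(u,v)=(u^+,\hat v)$ and the right child $(\hat v,v^+)$. Then $\bar D(v_*,z_0)$ is the sum of the costs in the tree rooted at $(v_*,z_0)$, with weight $\gamma^t$ at depth $t$.

Up to a shift, a pair $(v_*,v)$ is described by the type of $v$. Any other pair in the tree is described by two types and the *offset* $j$, the index of $u$ minus that of $v$. Call such a pair *near* if $|j|\le2L$.

Right children are near. Single children are near too, since $\pi[u]=\pi[v]$ implies $|j|\le L$. So every pair in the tree that does not start with $v_*$ has the form $\lambda^t(u,v)$ for a near pair $(u,v)$.

Along an orbit of $\lambda$, the pair of types evolves by a fixed map on $n^2$ elements. The offset changes by an amount that depends only on the types and is at most $2L$ in absolute value. Let $\theta$ be the mean change over the eventual cycle of types. Removing complete cycles leaves at most $n^2$ steps, so an orbit that starts from a near pair has offsets
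$$|j_t-\theta t|\le B:=2L+4Ln^2 .$$
Put $J=2B+2L$. If $|j_t|>J$, then $|\theta|t>B+2L$, and so $|j_{t'}|>2L$ for all $t'\ge t$. All these later pairs have distinct names and distinct policies. Their costs, and their right children up to a shift, depend only on their types.

We may therefore replace any offset beyond $J$ by a symbol $\infty$, which left children inherit, without changing the tree of costs. This gives a graph with at most $n+n^2(2J+2)$ vertices. Let $M$ be its adjacency matrix and $c$ its cost vector, with the root listed first.

The series in Theorem 3 is rational and has nonnegative coefficients. Its radius of convergence is at least $1/2$, because row sums are at most $2$. By Pringsheim's theorem, a finite radius is itself a pole, so the series diverges there and beyond. Take $\gamma_c$ to be the smaller of this radius and $1$. ∎

## 6 Proof of Theorem 4

Item 2 implies item 1, and item 1 implies item 3 by (1). Assume item 3, and consider the polytope
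$$Q=\{\xi:\ \xi_o=0,\ \ \xi_u-\xi_v\le d(u,v)\text{ for all }u,v\}.$$
For each $v$, it contains the vector $\big(d(u,v)-d(o,v)\big)_u$. So the maximum of $\xi_u-\xi_v$ over $Q$ is $d(u,v)$, and it is attained at a vertex. Take the vertices of $Q$ as states, and put $u(\xi)=\xi_u$. Then $\sup(u-v)=d(u,v)$, and all inequality constraints hold.

It remains to define action $\pi$ in state $\xi$. Let $E$ be the set of pairs $(u,v)$ with a constraint $u=T_\pi v$. If $E$ is empty, use a self-loop with reward $0$. Otherwise put
$$\eta_w=\min_{(u,v)\in E}\big\{\xi_u/\gamma+d(w,v)\big\}.$$
The triangle inequality gives $\eta_w-\eta_{w'}\le d(w,w')$, so $\eta-\eta_o\mathbf 1\in Q$. For $(u,v),(u',v')\in E$ we have
$$\xi_u-\xi_{u'}\le d(u,u')\le\gamma d(v,v').$$
Hence $\eta_v=\xi_u/\gamma$ for every $(u,v)\in E$.

Give action $\pi$ the reward $\gamma\eta_o$, and a distribution over next vertices with mean $\eta-\eta_o\mathbf 1$. Then, for $(u,v)\in E$,
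$$(T_\pi v)(\xi)=\gamma\eta_o+\gamma(\eta_v-\eta_o)=\xi_u .$$
This is a standard realization. ∎

## 7 Proof of Theorem 5

We first bound all the functions of a run. Let $\bar\epsilon$ and $\bar\delta$ be the largest tolerances. Suppose that $\|T_\pi v_*-v_*\|_\infty\le A_j$ for the policies numbered at most $j$; this holds with $A_0=0$.

Among the names that depend only on these policies, $\|u-v_*\|_\infty$ is largest at some backup line. By (1), it is at most $V_j=(\bar\epsilon+A_j)/(1-\gamma)$. The next policy is $\bar\delta$-greedy for one of these names, so we may take $A_{j+1}=\max(A_j,\,2\gamma V_j+\bar\delta)$. We obtain a computable $V$ with $\|u-v_*\|_\infty\le V$ for all names in all runs.

### 7.1 Part (a)

Use coordinates $\xi_u$ and $\xi_{\pi,u}$, which stand for the values of $u$ and $T_\pi u$ in one state. Let $Q$ be the polyhedron defined by the averaging lines and by
$$|\xi_u-\xi_{\pi[u],u^+}|\le\epsilon_u\ \text{ for backup lines},\qquad\xi_{\pi',g(\pi)}\le\xi_{\pi,g(\pi)}+\delta_\pi\ \text{ for all }\pi,\pi'.$$
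The program has one vector $\xi^i\in Q$ for each $i\in\mathcal V^2$. It maximizes $\xi^{(v_*,z)}_{v_*}-\xi^{(v_*,z)}_z$ subject to
$$\xi^i_{\pi,u}-\xi^i_{\pi,v}\le\gamma\big(\xi^{(u,v)}_u-\xi^{(u,v)}_v\big)\qquad\text{for all }i,\pi,u,v.\tag{9}$$

Given a run, let $\xi^{(u,v)}$ maximize $\xi_u-\xi_v$ over the closure of the set of vectors of its states. By (1), this choice is feasible, and its objective is the loss of the run.

Conversely, take a feasible point. Use $\mathcal V^2$ as the state space and $\mathcal P$ as the action set, with policy $\pi$ playing action $\pi$. Set $u(i)=\xi^i_u$ and
$$(T_\pi f)(i)=\max_u\Big\{\xi^i_{\pi,u}+\gamma\min_j\big(f(j)-\xi^j_u\big)\Big\}.$$
This is an abstract model. For $f=v$, taking $j=(u,v)$ and using (9) bounds the term of index $u$ by $\xi^i_{\pi,v}$, with equality for $u=v$. So $(T_\pi v)(i)=\xi^i_{\pi,v}$. We have a run whose loss is at least the objective. ∎

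### 7.2 Part (b)

Let $Q_0$ be the set of $\xi\in[-V,V]^{\mathcal V}$ that satisfy $\xi_{v_*}=0$ and the averaging lines. Let $Q_{t+1}$ be the set of $\xi\in Q_0$ for which there are *witnesses* $r_\pi\in\mathbb R$ and $\eta^\pi\in Q_t$, for $\pi\in\mathcal P$, such that
$$\big|\xi_u-r_{\pi[u]}-\gamma\eta^{\pi[u]}_{u^+}\big|\le\epsilon_u,\qquad r_{\pi'}+\gamma\eta^{\pi'}_{g(\pi)}\le r_\pi+\gamma\eta^\pi_{g(\pi)}+\delta_\pi\tag{10}$$
for all backup lines and all $\pi,\pi'$.

These constraints force $r_{\pi_*}=0$ and $-2\gamma V-\bar\delta\le r_\pi\le0$. The $Q_t$ form a decreasing sequence of polytopes containing $0$, and $W^{(t)}=\max_{\xi\in Q_t}(-\xi_z)$ is a finite linear program.

In any run, the vector $\xi(x)=(u(x)-v_*(x))_u$ belongs to every $Q_t$, for every state $x$. This follows by induction on $t$, with the witnesses $r_\pi=(T_\pi v_*-v_*)(x)$ and $\eta^\pi=(P_\pi\xi)(x)$. The latter belongs to $Q_t$ by convexity. Hence $W\le W^{(t)}$.

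By compactness, $Q_\infty=\bigcap_tQ_t$ contains a point with $-\xi_z=\lim_tW^{(t)}$, and every point of $Q_\infty$ has witnesses with all $\eta^\pi\in Q_\infty$. Starting from that point, let action $\pi$ pay $r_\pi$ and move to $\eta^\pi$, and repeat. This builds a countable deterministic MDP with bounded rewards. By (10), the coordinate functions and the constant policies form a run, whose loss is at least $\lim_tW^{(t)}$. ∎

### 7.3 Part (c)

Let $\Sigma$ be a finite alphabet and $a_0\in\Sigma$. Introduce one policy $a$ for each letter, greedy for $v_*$, so that $T_av_*=v_*$. Introduce a single inexact line, $h=T_{a_0}v_*+e$ with $\|e\|_\infty\le1$. For a word $w=a_1\cdots a_t$, put $P_w=P_{a_1}\cdots P_{a_t}$.

**Lemma 3.** *Suppose that averaging lines and exact backups by the letter policies define names $f,f'$ such that, in every run,*
$$f-v_*=\sum_w\alpha_wP_we,\qquad f'-v_*=\sum_w\beta_wP_we,$$
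*with nonnegative summable coefficients. Add the exact lines*
$$f''=T_{a_0}f,\qquad\pi'\text{ greedy for }f',\qquad\pi''\text{ greedy for }f'',\qquad z=T_{\pi''}T_{\pi'}v_* .$$
*Then $W=2\gamma^2\sum_w\max(\alpha_w,\beta_w)$.*

*Proof.* Put $\alpha=\sum\alpha_w$, $\beta=\sum\beta_w$ and $\Lambda=\sum|\alpha_w-\beta_w|$. The claimed value is $\gamma^2(\alpha+\beta+\Lambda)$. In every run,
$$f''-T_{\pi'}v_*\le(T_{a_0}f-T_{a_0}f')+(T_{\pi'}f'-T_{\pi'}v_*)\le\gamma\Lambda+\gamma\beta .$$
Therefore
$$v_*-z=(Tv_*-Tf'')+(T_{\pi''}f''-T_{\pi''}T_{\pi'}v_*)\le\gamma^2(\alpha+\Lambda+\beta).$$

For equality, take as states all words, two absorbing states $\oplus,\ominus$, and two states $x_0,x_1$. Each letter is an action with reward $0$, played everywhere by the policy of the same name. It appends itself to a word, moves $x_1$ to the empty word $\varnothing$, and moves $x_0$ to $\ominus$. Set
$$e(w)=\operatorname{sign}(\alpha_w-\beta_w),\qquad e(\oplus)=1,\qquad e(\ominus)=-1,\qquad e(x_0)=e(x_1)=0.$$
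This determines $f,f',f''$. In particular,
$$f(\varnothing)-f'(\varnothing)=\Lambda,\quad f'(\oplus)=\beta,\quad f''(\ominus)=-\gamma\alpha,\quad f''(x_1)=\gamma f(\varnothing).$$
Add one more action, which copies $a_0$ except in two states.

- From $x_1$ it moves to $\oplus$, with reward $r_1=\gamma f'(\varnothing)-\gamma\beta\le0$.
- From $x_0$ it moves to $x_1$, with reward $r_0=-\gamma^2\alpha-\gamma^2f(\varnothing)\le0$.

Then $v_*=0$, and the letter policies are optimal. The new action ties with the letters for $f'$ in $x_1$, and for $f''$ in $x_0$. Let $\pi'$ and $\pi''$ choose it there. The loss in $x_0$ is $-r_0-\gamma r_1=\gamma^2(\alpha+\beta+\Lambda)$. ∎

We use the following result (Paz, 1971; see also Gimbert and Oualhadj, 2010). Given a probabilistic automaton, with rational stochastic matrices $(M_a)_{a\in\Sigma}$, an initial state $i_0$ and a set of accepting states, it is undecidable whether some word $w$ has acceptance probability $\Pr(w)>1/2$.

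Given such an automaton, let $h_i=h$ for accepting states $i$, and $h_i=v_*$ for the others. Define
$$f_i=\frac12h_i+\frac1{2|\Sigma|}\sum_{a,j}M_a(i,j)\,T_af_j,\qquad f'=\frac14h+\frac14v_*+\frac1{2|\Sigma|}\sum_aT_af',$$
and put $f=f_{i_0}$. Unrolling these equations gives the hypothesis of Lemma 3 with
$$\alpha_w=\frac12\Big(\frac\gamma{2|\Sigma|}\Big)^{|w|}\Pr(w),\qquad\beta_w=\frac14\Big(\frac\gamma{2|\Sigma|}\Big)^{|w|}.$$
Since $2\sum_w\beta_w=1/(2-\gamma)$, we have $W\le\gamma^2/(2-\gamma)$ if and only if $\Pr(w)\le1/2$ for every $w$. This proves undecidability.

For the last claim, take $\Sigma=\{0,1\}$ and product distributions $\mu,\nu$ on $\{0,1\}^n$ with rational marginals $\mu_i,\nu_i$. Define, without cycles,
$$f=\prod_{i=1}^n\big(\mu_i(0)T_0+\mu_i(1)T_1\big)h,\qquad f'=\prod_{i=1}^n\big(\nu_i(0)T_0+\nu_i(1)T_1\big)h,$$
where the products denote compositions. Lemma 3 gives $W=2\gamma^{n+2}\big(1+d_{\rm TV}(\mu,\nu)\big)$. Computing the total variation distance between two such distributions exactly is \#P-hard (Bhattacharyya et al., 2023). ∎

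## 8 Illustration

We solve (4) by hand for three algorithms with exact greedy steps. Exact lines may be added freely, since they do not change $D$ on existing names.

### 8.1 Non-stationary MPI

Take $m\ge1$, the tolerance $\epsilon_k$ for $v_k$, and $\|v_0-v_*\|_\infty\le\Delta$. Put
$$h_k=T_{\pi_k}v_{k-1},\qquad d_k=D(v_*,h_k),\qquad b_k=D(h_k,S_kh_k).$$
If $\pi[y]=\pi_k\ne\pi[x]$, system (4) gives $D(x,y)=D(x,h_k)+D(h_k,y)$. We deduce that
$$D(h_k,S_ky)=b_k+\gamma^\ell D(h_k,y)\qquad\text{whenever }\pi[y]=\pi_k.\tag{11}$$
Indeed, for $k\ge2$, the chains of $h_k$ and $S_ky$ share their first $\ell$ policies. They then reach a pair $(x,y)$ with $\pi[x]=\pi_{k-\ell}\ne\pi_k$, to which the previous identity applies. For $k=1$, apply $\ell$ times the identity
$$D(h_1,T_{\pi_1}y)=\gamma(1+\gamma)\Delta+\gamma D(h_1,y).$$
This also gives $b_1=\gamma(1+\gamma)\Delta\frac{1-\gamma^\ell}{1-\gamma}$, while $d_1=\gamma\Delta$.

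By (11), the worst-case loss after $k$ iterations is $W_k=d_k+b_k/(1-\gamma^\ell)$. By (4) and (11),
$$d_{k+1}=\gamma\Big(\epsilon_k+d_k+\frac{1-\gamma^{\ell m}}{1-\gamma^\ell}b_k\Big),$$
$$b_{k+1}=\gamma\epsilon_k+\gamma^{\ell+1}D(S_k^{m-1}h_k,v_k)=\gamma(1+\gamma^\ell)\epsilon_k+\gamma^{\ell m+1}b_k .$$
So $W_{k+1}=\gamma W_k+2\gamma\epsilon_k/(1-\gamma^\ell)$, and
$$W_k=\frac2{1-\gamma^\ell}\sum_{i=1}^{k-1}\gamma^{k-i}\epsilon_i+\frac{2\gamma^k}{1-\gamma}\Delta .$$
This recovers Theorem 1 for $m\ge1$. It also shows that its two terms are attained together when $v_0\ne v_*$.

### 8.2 Value iteration with a stale policy

Let $\pi_k$ be greedy for $v_{k-1}$, and let $v_k=T_{\pi_{k-\tau}}v_{k-1}+e_k$ with tolerance $\epsilon$ and a fixed lag $\tau\ge0$. Start at the optimum and return the latest greedy policy.

With $\bar D$ as in Section 5, the numbers $d_j=\bar D(v_{k+j},v_k)$ are the least nonnegative solution of
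$$d_0=0,\qquad d_j=2\epsilon+\gamma d_{j+\tau}+\gamma d_{-\tau}\quad(j\ne0).$$
Thus $d_{-\tau}=2\epsilon/(1-\gamma)$ for $\tau\ge1$. Also, $d_{-1}$ equals $2\epsilon/(1-\gamma)$ for $\tau\le1$, and $2\epsilon/(1-\gamma)^2$ for $\tau\ge2$. System (4) gives the limiting loss $\frac\gamma{1-\gamma}(2\epsilon+\gamma d_{-\tau}+\gamma d_{-1})$, that is,
$$\frac{2\gamma\epsilon}{(1-\gamma)^2}\ \ (\tau=0),\qquad\frac{2\gamma(1+\gamma)\epsilon}{(1-\gamma)^2}\ \ (\tau=1),\qquad\frac{2\gamma\epsilon}{(1-\gamma)^3}\ \ (\tau\ge2).$$
A lag of one iteration costs less than a factor $2$, while a lag of two costs a full factor $1/(1-\gamma)$.

### 8.3 Lookahead without backing up the search values

Efroni et al. (2019) showed that a step which selects a policy by lookahead, but evaluates it from the old value function, need not be a contraction. Consider depth two and two evaluation steps:
$$u_k=Tv_k,\qquad\pi_k\text{ greedy for }u_k,\qquad w_k=T_{\pi_k}v_k,\qquad v_{k+1}=T_{\pi_k}w_k+e_{k+1}.$$
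The first line uses its own greedy policy, and only the last line is inexact, with tolerance $\epsilon>0$. Start at the optimum and return $\pi_k$. Put
$$A=\bar D(u_k,v_k),\quad B=\bar D(u_k,w_k),\quad E=\bar D(w_{k-1},u_k),\quad G=\bar D(v_k,u_k).$$
Expanding (4) gives
$$\begin{aligned}A&=(1+\gamma)\epsilon+\gamma^2A+\gamma B,& B&=\gamma A+\gamma G,\\ E&=2\gamma\epsilon+\gamma^2E+\gamma^2B,& G&=(1+\gamma+\gamma^2)\epsilon+\gamma^3(A+E).\end{aligned}$$
The limiting loss is
$$\frac{\gamma^2(\epsilon+\gamma B)}{1-\gamma^2}+\frac{\gamma^2G}{1-\gamma},$$
which is finite exactly when $B$ is. Eliminating $A$, $E$ and $G$ leaves
$$B=\kappa\epsilon+\frac{\gamma^2+\gamma^5+\gamma^6}{1-\gamma^2}B$$
for a constant $\kappa>0$. The worst-case loss therefore stays bounded over the iterations if and only if
$$2\gamma^2+\gamma^5+\gamma^6<1,$$
that is, for $\gamma<\gamma_c\approx0.641$.
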